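# A polynomial convergence theorem for the fuzzy subspace clustering (FSC) algorithm on perturbed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan and Wu proved that the fuzzy subspace clustering (FSC) algorithm stops in a solution set or approaches it along a subsequence. Their theorem does not bound the number of iterations. We prove that, after a small random perturbation of an arbitrary data set, FSC stops at a strict local minimum within polynomially many iterations in expectation. Every fixed moment of the number of iterations is polynomial as well. The bound holds for each fixed fuzzifier $\alpha>1$, simultaneously for all numbers of clusters and all initializations. Its degree does not depend on the dimension, and it stays bounded as the regularization parameter tends to zero.

*Keywords:* Clustering; Subspace clustering; Convergence; Smoothed analysis; Feature weighting

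## 1. Introduction

Subspace clustering looks for groups of points that are concentrated in some coordinates, where the coordinates may vary from group to group. The FSC algorithm of Gan, Wu and Yang [1] gives each cluster a center and its own dimension weights, and updates the centers, the weights and the partition in turn. Using Zangwill's theorem, Gan and Wu [2] showed that the iterates reach a set $S$ of blockwise minimizers or have a limit point in $S$. They studied the number of iterations only by experiment.

Finite termination of algorithms of this type is known from counting partitions [3,4]. A recent version for cluster-dependent weights is Theorem 1 of de Amorim and Makarenkov [5]. Such counting gives no polynomial bound when the number of clusters grows. The $O(1/t)$ rate for a stationarity gap of $k$-means [6] does not bound the time to exact termination either. Indeed, $k$-means can need exponentially many iterations [7].

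Polynomial bounds have therefore been sought in the smoothed model of Spielman and Teng [8], where the input is slightly perturbed. The closest result to ours is that of Arthur, Manthey and Röglin [10]. Building on Ref. [9], they proved a polynomial bound on the expected running time of $k$-means under Gaussian perturbations. For Bregman divergences, Ref. [11] gives bounds that are superpolynomial in $k$. In all three papers the distance function is fixed and clusters are separated by hyperplanes. In FSC each cluster learns its own metric, the boundaries are quadrics, and different clusters can have nearly the same center. We know of no earlier polynomial smoothed bound for FSC.

Let $T$ be the largest number of iterations over all initial partitions. We prove that

$$\mathbb E\,T^r\le \big(nd\phi(1+\varepsilon)\big)^{c(\alpha)r^4}\qquad(r\ge1)$$

for $n$ points in $[0,1]^d$, $d\ge2$, whose coordinates are independent with densities at most $\phi$. Here $\varepsilon>0$ is the regularization parameter. This is Theorem 16; Corollary 17 treats Gaussian perturbations.

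Several ideas come from Ref. [10]: describing an iteration by the graph of reassigned points, recovering a center from those points or guessing it on a grid, and showing that competing clusters have separated parameters. Counting configurations over a block of iterations goes back to Ref. [9]. We add the recovery of the weights, an anti-concentration estimate for the resulting nonlinear equations, and an argument that confines slow progress to a bounded set of exceptional points. The last gives both the higher moments and the uniformity as $\varepsilon\to0$.

## 2. The FSC algorithm

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, with $n,d\ge2$. (For $d=1$, FSC is $k$-means.) We identify points with their indices. Fix $\alpha>1$ and $\varepsilon>0$, and put $\beta=1/(\alpha-1)$. Throughout, $\|\cdot\|$ is the maximum norm.

A *parameter* is a pair $\theta=(z,w)$, where $z\in\mathbb R^d$, $w_h\ge0$ and $\sum_{h=1}^d w_h=1$. For a nonempty set $C$ of points, define

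$$\ell(\theta,\mathbf x)=\sum_{h}w_h^\alpha(x_h-z_h)^2,\qquad J_C(\theta)=\varepsilon\sum_h w_h^\alpha+\sum_{i\in C}\ell(\theta,\mathbf x_i).$$

The objective function of FSC is

$$E_{\alpha,\varepsilon}(W,Z,U)=\sum_j\Big(\varepsilon\sum_hw_{jh}^\alpha+\sum_i u_{ji}\,\ell(\theta_j,\mathbf x_i)\Big),$$

where $\theta_j=(z_j,w_j)$ and $U$ is the membership matrix of the partition. The solution set $S$ of Ref. [2] consists of the triples in which each of $W,Z,U$ is optimal given the other two, and uniquely so in the case of $W$ and $Z$.

Let $z(C)$ be the mean of $C$, and set

$$V_h(C)=\varepsilon+\sum_{i\in C}(x_{ih}-z_h(C))^2,\qquad w_h(C)=\frac{V_h(C)^{-\beta}}{\sum_lV_l(C)^{-\beta}}.\tag{1}$$

Then

$$J_C(\theta)=\sum_hw_h^\alpha\Big(V_h(C)+|C|\,(z_h-z_h(C))^2\Big).\tag{2}$$

The unique minimizer of $J_C$ is $\theta(C)=(z(C),w(C))$. We write $F(C)$ for the minimum.

**Definition 1.** A *run* starts from any partition $(C_j^0)_j$ into nonempty labelled clusters. Step $t$ computes $\theta_j^t=\theta(C_j^t)$ and forms $(C_j^{t+1})_j$ by assigning each point $i$ to a cluster that minimizes $\ell(\theta_j^t,\mathbf x_i)$. Empty clusters are deleted. The run stops when the partition does not change. We let $T$ be the supremum, over all runs with any number of clusters, of the number of steps that change the partition.

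The iteration sequences of Ref. [2] correspond to runs without deletions, and the loop of Algorithm 1 there is executed at most $T+2$ times. The deletion convention is that of Ref. [10].

Put $E_t=\sum_jF(C_j^t)$. If step $t$ deletes no cluster, then

$$E_t-E_{t+1}=\sum_{i:\,a\to b}\big[\ell(\theta_a^t,\mathbf x_i)-\ell(\theta_b^t,\mathbf x_i)\big]+\sum_j\big[J_{C_j^{t+1}}(\theta_j^t)-F(C_j^{t+1})\big].\tag{3}$$

The first sum runs over the points $i$ that move, with $a$ the old cluster and $b$ the new one. Every bracket is nonnegative. A deletion adds a further positive term.

We use the bounded-density model of Beier and Vöcking [12].

**Definition 2.** The data are *$\phi$-perturbed*, where $\phi\ge1$, if the $nd$ coordinates $x_{ih}$ are independent and each has a density on $[0,1]$ bounded by $\phi$. The densities may differ.

## 3. The inequalities of Brudnyi–Ganzburg and Finner

We need two published inequalities.

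**Theorem 3** (Brudnyi and Ganzburg [13]). *Let $P$ be a real polynomial of degree at most $p$ on $\mathbb R^u$, let $K$ be a convex body, and let $A\subset K$ have positive volume. Then*

$$\sup_K|P|\le\Big(\frac{4u\operatorname{vol}K}{\operatorname{vol}A}\Big)^p\sup_A|P|.$$

By equivalence of norms on polynomials of bounded degree, this gives the following.

**Corollary 4.** *If some coefficient of $P$ has modulus at least $\mu>0$, then*

$$\operatorname{vol}\{y\in[-1,1]^u:|P(y)|\le v\}\le c(u,p)\,(v/\mu)^{1/p}.$$

**Theorem 5** (Finner [14]). *Suppose that each of the events $A_1,\dots,A_q$ is determined by a subfamily of a finite family of independent random variables, and that each variable belongs to at most two of these subfamilies. Then $\mathbb P(\bigcap_jA_j)\le\prod_j\mathbb P(A_j)^{1/2}$.*

## 4. Convergence of FSC

We first state several propositions, whose proofs are in Appendix A. The first is the standard finite termination argument, as in Ref. [3].

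**Proposition 6.** *Suppose the data have a joint density. Almost surely, $\ell(\theta(A),\mathbf x_i)\ne\ell(\theta(B),\mathbf x_i)$ for all $i$ and all disjoint nonempty $A,B$. In that case $E_t$ strictly decreases whenever the partition changes, and $T\le n^n$. Moreover, every run stops at a point of $S$ for the clusters that remain. This point is a strict local minimizer of $E_{\alpha,\varepsilon}$, even if fractional memberships are allowed.*

From now on the data are $\phi$-perturbed, and all parameters have $z\in[0,1]^d$. Put $\Lambda=nd\phi(1+\varepsilon)$. Fix an integer $s\ge1$ and a real number $N\ge\Lambda^{23s^3}$. We use the scales

$$\gamma=N^{-2},\quad\kappa=N^{-6\beta-2},\quad\eta=N^{-e_1},\quad\tau=N^{-e_2},\quad\delta=N^{-e_3}.$$

The letter $H$ denotes a power $N^c$, possibly different at each occurrence, whose exponent depends only on $\alpha$ and not on $s,e_1,e_2,e_3$. Thus $H$ absorbs $n,d,\phi,1+\varepsilon,1/\gamma,1/\kappa$ and constants depending on $\alpha$. The proofs require finitely many inequalities of the forms

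$$H\eta^{c}\le1,\qquad H\tau^{c}\le\eta^{c'},\qquad H\sqrt\delta\le\tau,\tag{4}$$

with absolute constants $c,c'>0$. We satisfy them by choosing $e_1$, then $e_2$, then $e_3$ large enough. In particular, these three exponents depend only on $\alpha$.

**Definition 7.** A parameter $\theta$ is *tame* if $w_h\ge\kappa$ for all $h$. It is *$\delta$-optimal* for $C$ if $J_C(\theta)\le F(C)+\delta$. It is *$\xi$-stationary* for $C$ if its weights are positive and there is a real $\lambda$ such that, for all $h$,

$$\Big|\sum_{i\in C}(x_{ih}-z_h)\Big|\le\xi,\qquad\Big|\varepsilon+\sum_{i\in C}(x_{ih}-z_h)^2-\lambda w_h^{1-\alpha}\Big|\le\xi.\tag{5}$$

**Proposition 8.** *Let $C$ be nonempty.*

*(a) If $V_h(C)\ge\gamma^2/2$ for all $h$, then every $\delta$-optimal parameter for $C$ is tame and lies within $H\sqrt\delta$ of $\theta(C)$.*

*(b) A tame $\delta$-optimal parameter for $C$ is $H\sqrt\delta$-stationary for $C$.*

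*(c) The parameter $\theta(C)$ is $0$-stationary for $C$. If $\theta$ and $\theta(C)$ are tame, then $\theta$ is $H\|\theta-\theta(C)\|$-stationary for $C$.*

The next proposition collects the short approximate linear dependencies of the data in a small set.

**Definition 9.** A *relation* is a nonzero vector $c\in\mathbb Z^n$ with $\|c\|\le n$ such that $|\sum_ic_ix_{ih}|\le\gamma$ for some $h$. A set $X$ of points is *$q$-closed* if every relation whose support has at most $q$ points outside $X$ is supported in $X$.

**Proposition 10.** *For each integer $1\le q\le10s^2$, with probability at least $1-N^{-s}$ there is a $q$-closed set of size at most $qs$.*

Two large clusters may have nearly equal centers, but their full parameters are unlikely to be close.

**Proposition 11.** *The following holds with probability at least $1-N^{-s}$. Let $A,B$ be disjoint nonempty sets with $|A\cup B|>2s$. Let $\theta\ne\theta'$ be tame and $\delta$-optimal for $A$ and $B$, respectively. If $\ell(\theta,\cdot)\le\ell(\theta',\cdot)$ on $A$ and $\ell(\theta,\cdot)\ge\ell(\theta',\cdot)$ on $B$, then $\|\theta-\theta'\|\ge2\eta$.*

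We next describe the sets of points that can be reassigned with almost no effect on the objective.

**Definition 12.** Consider a loopless directed multigraph whose edge set is a nonempty set $I$ of points. Let $\chi_{ji}$ be $1$ if edge $i$ enters vertex $j$, $-1$ if it leaves $j$, and $0$ otherwise. Designate at least $|I|/4$ edges as *tight*, and call their ends *marked*.

The set $I$ is *critical* if, for some such graph and designation, the marked vertices have tame parameters $\theta_j$ and real numbers $\lambda_j$ with the following properties.

(P1) For every marked $j$ and every $h$,

$$\Big|\sum_i\chi_{ji}(x_{ih}-z_{jh})\Big|\le\tau,\qquad\Big|\sum_i\chi_{ji}(x_{ih}-z_{jh})^2-\lambda_jw_{jh}^{1-\alpha}\Big|\le\tau.$$

(P2) For every tight edge $i$ with ends $a,b$, we have $\|\theta_a-\theta_b\|\ge\eta$, and the numbers $\ell(\theta_a,\mathbf x_i)$ and $\ell(\theta_b,\mathbf x_i)$ are at least $\eta$ and differ by at most $\tau$.

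The following is the main probabilistic estimate.

**Proposition 13.** *A fixed set $I$ is critical with probability at most $N^{-3|I|}$. Consequently, with probability at least $1-N^{-s}$, every critical set has fewer than $s$ points.*

Let $\mathcal G$ be the event that the conclusions of Propositions 6, 11 and 13 hold, together with that of Proposition 10 for $q=2$, $4s$ and $10s^2$. Then

$$\mathbb P(\mathcal G)\ge1-5N^{-s}.\tag{6}$$

Call a set *big* if it has more than $2s$ points. On $\mathcal G$, a big set contains a point outside a $2$-closed set. That point differs from every other point by more than $\gamma$ in every coordinate. Hence Proposition 8(a) applies to every big set.

Call a step *slow* if it changes the partition, deletes no cluster, and decreases $E_t$ by at most $\delta$. In a slow step $t$, every bracket in Eq. (3) is at most $\delta$. In particular, $\theta_j^t$ is $\delta$-optimal for $C_j^{t+1}$. A cluster *exchanges* a point if it gains or loses that point. We will use the following fact.

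(R) *If a slow step changes a cluster from $C$ to $C'\neq C$, then there is a relation whose support contains $C\triangle C'$ and is contained in $C\cup C'$.*

Indeed, choose $h$ with $w_h(C)\ge1/d$. Eq. (2) gives $|z_h(C')-z_h(C)|\le d^{\alpha/2}\sqrt\delta\le\gamma/n^2$. So $|C|\mathbf 1_{C'}-|C'|\mathbf 1_C$ is such a relation.

**Proposition 14.** *On $\mathcal G$, if steps $t-1$ and $t$ of a run are slow, then every cluster exchanges at most $8s^2$ points in step $t$.*

We can now exclude long periods of slow progress.

**Theorem 15.** *On $\mathcal G$, no run has more than $L=n^{23s^3}$ consecutive slow steps.*

**Proof.** Suppose otherwise, and renumber so that steps $-1,0,\dots,L-1$ are slow. Moves and visits below refer to the times $0,\dots,L$. Note that $L\le N$. Let $X$ be a $10s^2$-closed set with $|X|\le10s^3$.

*Stable clusters.* Call cluster $j$ *minor* if $|C_j^t\setminus X|\le2s$ at some time $t\in[0,L]$, and *major* otherwise. Suppose this inequality holds at time $t$, and let $t'\in[0,L]$ be an adjacent time. By Proposition 14, $C_j^t\cup C_j^{t'}$ has at most $2s+8s^2\le10s^2$ points outside $X$. By (R), the two sets differ only within $X$. Induction forwards and backwards shows that a minor cluster exchanges only points of $X$.

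A major cluster is big at all times $0,\dots,L$. Write $\theta_j=\theta_j^0$. Summing the bounds of Proposition 8(a) gives

$$\|\theta_j^t-\theta_j\|\le H\sqrt\delta\qquad(-1\le t\le L),\tag{7}$$

and all these parameters are tame. Distinct clusters have distinct parameters by Proposition 6. Thus Proposition 11, applied to step $0$, gives

$$\|\theta_a-\theta_b\|\ge2\eta\quad\text{for distinct major clusters }a,b.\tag{8}$$

Let $i\notin X$ be a point that moves. Every cluster it visits exchanges it and is therefore major. Suppose $i\in C_a^t$ and $i\in C_b^{t'}$. The assignment rule gives $\ell(\theta_a^{t-1},\mathbf x_i)\le\ell(\theta_b^{t-1},\mathbf x_i)$, and the reverse inequality at time $t'-1$. By Eq. (7),

$$|\ell(\theta_a,\mathbf x_i)-\ell(\theta_b,\mathbf x_i)|\le H\sqrt\delta\le\tau.\tag{9}$$

*Central points.* Call a moving point $i\notin X$ *central* if $\ell(\theta_a,\mathbf x_i)<\eta$ for some cluster $a$ that it visits. By Eqs. (7) and (9) and tameness,

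$$\|\mathbf x_i-z_j^t\|\le H\sqrt\eta\tag{10}$$

for every cluster $j$ it visits and every $t\in[0,L]$. No cluster is visited by two central points, since their difference would give a relation supported on two points outside $X$. Let $X'$ be the set of central points that visit a cluster $j$ with $C_j^0\cap X\ne\emptyset$. Then $|X'|\le|X|$.

Let $i\notin X'$ be central and let $j$ be a cluster it visits. We claim that $j$ exchanges no other point. Otherwise, consider the first step $t$ in which it does, and put $\chi=\mathbf 1_{C_j^{t+1}}-\mathbf 1_{C_j^t}$. Proposition 8(b),(c) gives $\|\sum_{p}\chi_p(\mathbf x_p-z_j^t)\|\le H\sqrt\delta$. By Eq. (10),

$$\Big\|\sum_{p\ne i}\chi_p(\mathbf x_p-\mathbf x_i)\Big\|\le H\sqrt\eta\le\gamma.$$

This is a relation with at most $8s^2+1$ points in its support, so it is supported in $X$. Since $i\notin X$, the coefficient of $\mathbf x_i$ vanishes, that is, $\sum_{p\ne i}\chi_p=0$. Thus $j$ loses some point $p\ne i$, and $p\in X$. By the choice of $t$ we have $p\in C_j^0$. This contradicts $i\notin X'$ and proves the claim.

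The sum of $F(C_j^t)$ over the clusters visited by $i$ therefore depends only on which of them contains $i$. By the calculation in Eq. (3) and the absence of ties, this sum strictly decreases whenever $i$ moves. Hence $i$ moves at most $n-1$ times. We can thus divide the times $0,\dots,L$ into at most $n^2$ intervals, within each of which no central point outside $X'$ moves.

*Comparison of two times.* Let $Y$ be a critical set of maximum size, or the empty set if there is none. Then $|Y|<s$. The union of two disjoint critical sets is critical, as one sees from the disjoint union of their graphs. So every critical set meets $Y$.

The set $X\cup X'\cup Y$ has at most $21s^3$ points, and $L+1>n^2\cdot n^{21s^3}$. Hence one of the intervals contains times $t<t'$ at which the cluster labels agree on this set.

Let $I$ be the set of points whose labels differ at $t$ and $t'$. It is nonempty because $E_{t'}<E_t$. It avoids $X\cup Y$ and contains no central point. Regard each $i\in I$ as a tight edge from its cluster at time $t$ to its cluster at time $t'$. All ends are major, and we give them the parameters $\theta_j$.

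Property (P2) follows from Eqs. (8) and (9) and the absence of central points. By Eq. (7) and Proposition 8(c), $\theta_j$ is $H\sqrt\delta$-stationary for both $C_j^t$ and $C_j^{t'}$. Subtracting the two instances of Eq. (5) gives (P1). So $I$ is a critical set disjoint from $Y$, a contradiction. $\square$

**Theorem 16** (*Polynomial convergence of FSC*). *For every $\alpha>1$ there is a constant $c(\alpha)$ with the following property. Let $n,d\ge2$ and $\varepsilon>0$, and let the data be $\phi$-perturbed. Almost surely, every run of FSC stops at a point of $S$ that is a strict local minimizer of $E_{\alpha,\varepsilon}$. For every $r\ge1$,*

$$\mathbb E\,T^r\le\big(nd\phi(1+\varepsilon)\big)^{c(\alpha)r^4}.$$

**Proof.** The first assertion is Proposition 6. Since $0\le E_t\le n(1+\varepsilon)\le N$, at most $n+N/\delta$ steps change the partition without being slow. On $\mathcal G$, Theorem 15 gives

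$$T\le(n+N/\delta+1)(L+1)\le N^{e_0},\qquad e_0=e_3+3.$$

By Eq. (6), for every integer $s\geq 1$,

$$\mathbb P(T>N^{e_0})\le5N^{-s}\quad\text{for all }N\ge\Lambda^{23s^3}.$$

The exponent $e_0$ does not depend on $s$. Take $s=\lceil2re_0\rceil$ and $y_0=\Lambda^{23s^3e_0r}$. Then $\mathbb P(T^r>y)\le5y^{-2}$ for $y\ge y_0$. Integrating gives $\mathbb E\,T^r\le y_0+5$, which has the required form. $\square$

## 5. Rate of convergence under Gaussian noise

The theorem also covers the usual smoothed model.

**Corollary 17.** *Add independent $\mathcal N(0,\sigma^2)$ noise, with $0<\sigma\le1$, to every coordinate of an arbitrary set of $n$ points in $[0,1]^d$. Then, for $r\ge1$,*

$$\mathbb E\,T^r\le1+\big(rnd(1+\varepsilon)/\sigma\big)^{4c(\alpha)r^4}.$$

**Proof.** Put $b=3rnd$. The probability that some noise variable exceeds $\sigma b$ in modulus is at most $2nd\,e^{-b^2/2}\le n^{-rn}$. Since $T\le n^n$ almost surely, this event contributes at most $1$.

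Conditioned on its complement, the coordinates are independent, lie in $[-b,1+b]$, and have densities at most $1/\sigma$. Map this interval affinely onto $[0,1]$ and replace $\varepsilon$ by $\varepsilon/(1+2b)^2$. The partitions in every run are unchanged. The new data are $\phi$-perturbed with $\phi=7rnd/\sigma$, so that $\Lambda\le(rnd(1+\varepsilon)/\sigma)^4$. Now apply Theorem 16. $\square$

## 6. Conclusions

On perturbed data, FSC reaches a strict local minimum in a number of iterations whose fixed moments are all polynomial. The initial partition may be chosen after the perturbation is seen, and one bound serves all $0<\varepsilon\le1$.

The degree of the polynomial is very large, so the result does not predict the small iteration counts measured in Ref. [2]. We have not determined the best degree, or whether it must depend on $\alpha$.

## Appendix A. Proofs

Let $\Omega=[-1,2]^d\times[\kappa/2,2]^d$. The formulas for $\ell$ and $J_C$ make sense for $(z,w)\in\Omega$, and their first and second derivatives there are bounded by $H$.

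For $\theta,\theta'\in\Omega$, the pair $(z_h,w_h)$ is recovered from $(w_h^\alpha,w_h^\alpha z_h)$ by an $H$-Lipschitz map. Hence the coefficient of $x_h^2$ or of $x_h$ in $\ell(\theta,\mathbf x)-\ell(\theta',\mathbf x)$ has modulus at least

$$\big(|z_h-z_h'|+|w_h-w_h'|\big)/H.\tag{A.1}$$

### A.1. Proof of Proposition 6

Since $\varepsilon>0$, the difference $\ell(\theta(A),\mathbf x_i)-\ell(\theta(B),\mathbf x_i)$ is a real analytic function of the data on $\mathbb R^{nd}$. By symmetry, assume $i\notin B$. The difference is nonzero when $A\cup\{i\}$ is placed at the origin and $B$ at $(1,\dots,1)$. Its zero set therefore has measure zero.

Without ties, every moving point contributes a positive term to Eq. (3). No labelled partition recurs, so $T\le n^n$.

Let $(W^*,Z^*,U^*)$ be the final state. For $(W,Z)$ near $(W^*,Z^*)$, the matrix $U^*$ is the unique optimal membership matrix, also among fractional ones. Hence

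$$E_{\alpha,\varepsilon}(W,Z,U)\ge E_{\alpha,\varepsilon}(W,Z,U^*)\ge E_{\alpha,\varepsilon}(W^*,Z^*,U^*).$$

The first inequality is strict unless $U=U^*$. The second holds for all $(W,Z)$ and is strict unless $(W,Z)=(W^*,Z^*)$. This gives both strict local minimality and membership in $S$. $\square$

### A.2. Proof of Proposition 8

(a) Since $\gamma^2/2\le V_h(C)\le N$, Eq. (1) gives $w_h(C)\ge N^{-6\beta-1}\ge2\kappa$. The convex function $f(w)=\sum_hV_h(C)w_h^\alpha$ is minimized on the simplex at $w(C)$. Its Hessian is at least $1/H$ times the identity within distance $\kappa$ of that point. Restricting $f$ to the segment from $w(C)$ to $w$ gives

$$\delta\ge f(w)-f(w(C))\ge\min\{\|w-w(C)\|,\kappa\}^2/H.$$

Thus $\|w-w(C)\|\le H\sqrt\delta<\kappa$, and $\theta$ is tame. Eq. (2) now gives $\|z-z(C)\|\le H\sqrt\delta$.

(b) The first inequality in Eq. (5) follows from Eq. (2) and tameness. Put $v_h=\varepsilon+\sum_{i\in C}(x_{ih}-z_h)^2$. For $h\ne1$, transfer weight $\sqrt\delta$ between coordinates $h$ and $1$, in either direction. This is feasible and cannot decrease $J_C$ by more than $\delta$. By Taylor's formula,

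$$\alpha\,|w_h^{\alpha-1}v_h-w_1^{\alpha-1}v_1|\sqrt\delta\le H\delta.$$

Take $\lambda=w_1^{\alpha-1}v_1$.

(c) By Eq. (1), the number $\lambda=w_h(C)^{\alpha-1}V_h(C)$ is independent of $h$ and at most $N$. This proves $0$-stationarity. With this $\lambda$, the expressions in Eq. (5) are $H$-Lipschitz on the tame parameters. $\square$

### A.3. Proof of Proposition 10

Start with $X=\emptyset$. While some relation has between $1$ and $q$ support points outside $X$, add them to $X$. If the process ends in fewer than $s$ rounds, we are done. Otherwise there are $s$ relations, each supported on at most $qs$ points, and each involving a point that the earlier ones do not involve.

There are at most $(d(3n^2)^{qs})^s$ choices for the vectors and their coordinates $h$. Fix one choice and integrate out the new variables in reverse order. All $s$ inequalities hold with probability at most $(2\phi\gamma)^s$. Since $2\phi d(3n^2)^{qs}\le\Lambda^{21s^3}\le N$, the total probability is at most $(N\gamma)^s=N^{-s}$. $\square$

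### A.4. Proof of Proposition 11

Fix $A,B$ and put $u=|A\cup B|$. We bound the probability that there are $\theta,\theta'$ as in the statement with $0<\Delta=\|\theta-\theta'\|<2\eta$.

Suppose first that $u\le12d$. By Proposition 8(b), $\|z(A)-z(B)\|\le3\eta$. This has probability at most $(6n\phi\eta)^d\le(H\eta^{1/12})^u$.

Now let $u>12d$, and put $P=\ell(\theta,\cdot)-\ell(\theta',\cdot)$. The signs of $P$ on $A$ and $B$ give

$$\sum_{i\in A\cup B}|P(\mathbf x_i)|=[J_B(\theta)-J_B(\theta')]+[J_A(\theta')-J_A(\theta)],$$

because the terms containing $\varepsilon$ cancel. By Proposition 8(b) and $\sum_h(w_h'-w_h)=0$, the derivative of $J_A$ at $\theta$ in the direction $\theta'-\theta$ has modulus at most $H\sqrt\delta\,\Delta$. The same holds for $J_B$ at $\theta'$. Taylor's formula bounds the right side by $H(\sqrt\delta\,\Delta+\Delta^2)\le H\eta\Delta$.

Divide $P$ by the largest modulus of a nonconstant coefficient, which is at least $\Delta/H$ by Eq. (A.1). The resulting polynomial has modulus at most $H\eta\le1$ on $A\cup B$. Its constant term therefore has modulus at most $2d+1$.

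Round its $2d+1$ coefficients to multiples of $\eta$. We obtain one of at most $(H/\eta)^{2d+1}$ fixed polynomials. It has a nonconstant coefficient of modulus at least $1/2$, and it still has modulus at most $H\eta$ on $A\cup B$. For a fixed such polynomial, Corollary 4, applied in one coordinate of each point, bounds the probability by $(H\sqrt\eta)^u$. Since $2d+1\le u/4$, the total is at most $(H\eta^{1/4})^u$.

In both cases the probability is at most $N^{-3u}$ by Eq. (4). There are at most $(2n)^u\le N^u$ pairs $(A,B)$ of total size $u$. Summing over $u>2s$ completes the proof. $\square$

### A.5. Proof of Proposition 13

Put $m=|I|$. Discard isolated vertices, so that at most $2m$ remain. There are at most $H^m$ choices of the graph and its tight edges; fix one. Let $I_j$ be the set of edges at $j$, and put

$$m_j=|I_j|,\qquad g_j=\sum_i\chi_{ji}.$$

We may assume that $m_j\ge2$ for each marked $j$. Otherwise (P1) gives $\ell(\theta_j,\mathbf x_i)\le\tau^2$ for the only edge $i$ at $j$, contrary to (P2).

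When $g_j\ne0$, define

$$\hat z_{jh}=\frac1{g_j}\sum_i\chi_{ji}x_{ih},\qquad Q_{jh}=\sum_i\chi_{ji}(x_{ih}-\hat z_{jh})^2.$$

Here $Q_{jh}$ is the value at $(x_{ih})_i$ of the quadratic form

$$Q_j(y)=\sum_i\chi_{ji}y_i^2-\frac1{g_j}\Big(\sum_i\chi_{ji}y_i\Big)^2.\tag{A.2}$$

Every product of two distinct variables from $I_j$ has a coefficient of modulus $2/|g_j|\ge2/n$ in this form. When all $Q_{jh}$ are nonzero, put

$$\hat w_{jh}=\frac{|Q_{jh}|^{-\beta}}{\sum_l|Q_{jl}|^{-\beta}},\qquad\hat\theta_j=(\hat z_j,\hat w_j).$$

These quantities depend only on the points of $I_j$. Call $j$ *sound* if $g_j\ne0$ and $\max_h|Q_{jh}|>\eta$.

**Lemma 18.** *If $j$ is sound and the tame parameter $\theta_j$ satisfies* (P1), *then $\hat\theta_j$ is defined and $\|\hat\theta_j-\theta_j\|\le H\tau/\eta$. If a tight edge joins two such vertices $a,b$ and satisfies* (P2), *then $I_a\ne I_b$.*

**Proof.** Property (P1) gives $|g_j|\,\|\hat z_j-z_j\|\le\tau$. Since

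$$\sum_i\chi_{ji}(x_{ih}-z_{jh})^2=Q_{jh}+g_j(\hat z_{jh}-z_{jh})^2,$$

it also gives

$$|Q_{jh}-\lambda_jw_{jh}^{1-\alpha}|\le2\tau.\tag{A.3}$$

Soundness and tameness imply $|\lambda_j|\ge\eta/H$. Therefore all $Q_{jh}$ are nonzero, and

$$|Q_{jh}|^{-\beta}=|\lambda_j|^{-\beta}w_{jh}(1+\zeta_h),\qquad|\zeta_h|\le H\tau/\eta.\tag{A.4}$$

This proves the first assertion. If $I_a=I_b$, then $\chi_{ai}=-\chi_{bi}$ for all $i$, so $\hat\theta_a=\hat\theta_b$. This contradicts $\|\theta_a-\theta_b\|\ge\eta$. $\square$

**Lemma 19.** *Fix $M\ge1$, a coordinate $h$, and a set $\mathcal V$ of marked vertices of degree greater than $M$. There is a list of at most $(2/\tau)^{4m/M}$ tuples $(\tilde\theta_j)_{j\in\mathcal V}$ of elements of $\Omega$, depending only on the data coordinates other than $h$, with the following property. Suppose the tame parameters $\theta_j$ satisfy* (P1), *and every $j\in\mathcal V$ with $m_j\le Md$ is sound. Then some tuple in the list satisfies $\|\tilde\theta_j-\theta_j\|\le H\tau/\eta$ for all $j\in\mathcal V$.*

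**Proof.** If $m_j>Md$, let all $2d$ entries of $\tilde\theta_j$ range over the multiples of $\tau$ in $[0,1]$. Otherwise, let only $\tilde z_{jh}$ and $\tilde w_{jh}$ range over this grid, and for $l\ne h$ set

$$\tilde z_{jl}=\hat z_{jl},\qquad\tilde w_{jl}=(1-\tilde w_{jh})\frac{|Q_{jl}|^{-\beta}}{\sum_{l'\ne h}|Q_{jl'}|^{-\beta}}.$$

Discard tuples that are undefined or leave $\Omega$. Vertex $j$ uses at most $2m_j/M$ grid entries, and $\sum_jm_j\le2m$. This bounds the size of the list. The accuracy follows from Lemma 18 and Eq. (A.4). $\square$

Set $R=1000$. The next lemma treats edges whose ends have bounded degree, where guessing parameters would cost too much.

**Lemma 20.** *Fix a tight edge $i$ whose ends $a,b$ have degree at most $R^2$. The probability that both ends are sound and admit tame parameters satisfying* (P1) *at $a,b$ and* (P2) *at $i$ is at most $H\eta^{1/4}$. This event depends only on the points of $I_a\cup I_b$.*

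**Proof.** By Lemma 18 we may assume $g_ag_b\neq0$ and $I_a\ne I_b$. Put $u=|I_a\cup I_b|\le2R^2$. We distinguish two cases.

*Case (a): $|w_{ah}-w_{bh}|\le2\eta$ for $h=1,2$.* Property (P1) implies $|\lambda_a|,|\lambda_b|\le n+1$. Hence Eq. (A.3) gives

$$|Q_{a1}Q_{b2}-Q_{a2}Q_{b1}|\le H\eta.$$

By Eq. (A.2), the nonzero forms $Q_a,Q_b$ involve different sets of variables, so they are not proportional. Thus $Q_{a1}Q_{b2}-Q_{a2}Q_{b1}$ is a nonzero polynomial of degree four in $2u$ data coordinates. Up to renaming variables, it belongs to a finite family determined by $R$. Corollary 4 bounds the probability by $H\eta^{1/4}$.

*Case (b): $|w_{ah}-w_{bh}|>2\eta$ for some $h\in\{1,2\}$.* By symmetry take $h=1$. Condition on all other coordinates, and let $y\in[0,1]^u$ list the first coordinates of $I_a\cup I_b$. Write $\hat\ell_j=\ell(\hat\theta_j,\mathbf x_i)$. By Lemma 18 and (P2), $y$ lies in the set $\mathcal Y\subset[0,1]^u$ on which $\hat\theta_a,\hat\theta_b$ are defined and

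$$|\hat w_{a1}-\hat w_{b1}|\ge\eta,\qquad\hat\ell_a,\hat\ell_b>0,\qquad|\log(\hat\ell_a/\hat\ell_b)|\le\xi:=H\tau/\eta^2.$$

We estimate the volume of $\mathcal Y$ along rays from the origin.

Fix $y^0\in\mathcal Y$ and put $y(t)=(1+t)^{-(\alpha-1)/2}y^0$ for $t\in[-\frac12,1]$. This scaling multiplies both $Q_{j1}$ and $(x_{i1}-\hat z_{j1})^2$ by $(1+t)^{1-\alpha}$. It thus multiplies $|Q_{j1}|^{-\beta}$ by $1+t$. Consequently,

$$\hat\ell_j(t)=\hat\ell_j(0)\,\frac{1+\nu_jt}{(1+\omega_jt)^\alpha},$$

where $\omega_j=\hat w_{j1}(0)$, and $\nu_j\in[0,1]$ is the fraction of $\hat\ell_j(0)$ contributed by coordinate $1$.

Put $\nu=\nu_a-\nu_b$ and $\omega=\omega_a-\omega_b$, so that $|\omega|\ge\eta$. The derivative of $G(t)=\log(\hat\ell_a(t)/\hat\ell_b(t))$ is a quotient with denominator in $(0,16]$ and numerator

$$P(t)=\nu(1+\omega_at)(1+\omega_bt)-\alpha\omega(1+\nu_at)(1+\nu_bt).$$

Let $\mu$ be the largest modulus of a coefficient of $P$. The two quadratics on the right have discriminants $\nu^2\omega^2$ and $\alpha^2\nu^2\omega^2$. Their coefficients are bounded by $2\alpha$ and differ by at most $\mu$. Therefore

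$$(\alpha^2-1)\nu^2\omega^2\le H\mu,\qquad|\nu-\alpha\omega|=|P(0)|\le\mu.$$

If $\mu\le\eta/2$, the second inequality gives $|\nu|\ge\eta/2$. So in every case $\mu\ge\eta^4/H$.

By Corollary 4, the set where $|P|\le\xi^{2/3}$ has length at most $H\xi^{1/3}/\eta^2$. Its complement consists of at most three intervals. On each of them $G$ is monotone with $|G'|\ge\xi^{2/3}/16$, so $|G|\le\xi$ on a set of length at most $32\xi^{1/3}$. Hence the values $t\in[-\frac12,1]$ with $y(t)\in\mathcal Y$ have measure at most $H\tau^{1/3}/\eta^3$.

On any ray, divide the radii $(0,\sqrt u]$ into intervals whose endpoints have ratio $2^{(\alpha-1)/2}$. If an interval contains a point $y^0\in\mathcal Y$ of radius $\rho$, the parametrization above covers that interval. Its intersection with $\mathcal Y$ thus has length at most $\rho H\tau^{1/3}/\eta^3$. Summing the geometric series and integrating in polar coordinates gives $\operatorname{vol}\mathcal Y\le H\tau^{1/3}/\eta^3$. The density of $y$ is at most $\phi^u\le H$, and Eq. (4) completes the proof. $\square$

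**Proof of Proposition 13.** Suppose (P1) and (P2) hold. Name the ends of each tight edge $a,b$ with $m_a\le m_b$. Put the edge in the first of the following classes that applies.

1. Some end of degree at most $R^2d$ is not sound.
2. $m_a>Rd$.
3. $|z_{ah}-z_{bh}|\le\eta$ for at least $2d/3$ coordinates $h$.
4. $m_a>R$.
5. $m_b>R^2$.
6. All remaining edges.

Some class has at least $m/24$ edges. For each class we select a witness, made of vertices, edges or disjoint pairs of vertices, and possibly a coordinate. There are at most $H^m$ possible witnesses. The probabilities below are for a fixed witness.

*Class 1.* Select at least $m/(24R^2d)$ unsound marked vertices. If $g_j=0$, then (P1) gives $|\sum_i\chi_{ji}x_{ih}|\le\tau$ for all $h$. If $g_j\ne0$, then $|Q_{jh}|\le\eta$ for all $h$. Each of these inequalities has probability at most $H\sqrt\eta$; for the second, apply Corollary 4 to two of the variables in Eq. (A.2). Different coordinates are independent, and each edge has two ends. Theorem 5 gives the bound

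$$(H\sqrt\eta)^{m/(48R^2)}.$$

*Class 2.* Select the edges of this class, and round all parameters at their ends down to multiples of $\tau$. There are at most $2m/(Rd)$ such vertices, hence at most $(2/\tau)^{4m/R}$ outcomes. Each selected edge satisfies $\|\tilde\theta_a-\tilde\theta_b\|\ge\eta/2$ and $|\ell(\tilde\theta_a,\mathbf x_i)-\ell(\tilde\theta_b,\mathbf x_i)|\le H\tau$. For fixed rounded parameters the latter events are independent. Eq. (A.1) and Corollary 4 give the bound

$$(2/\tau)^{4m/R}\big(H\sqrt{\tau/\eta}\big)^{m/24}.$$

*Class 3.* Consider the marked vertices with $m_j\le R^2d$ and $g_j\ne0$. Call two of them, $j$ and $j'$, *close* if $I_j\ne I_{j'}$ and $|\hat z_{jh}-\hat z_{j'h}|\le3\eta$ for at least $d/3$ coordinates. A point of $I_j\triangle I_{j'}$ has a coefficient of modulus at least $1/n$ in $\hat z_j-\hat z_{j'}$. So a fixed pair is close with probability at most $2^d(6n\phi\eta)^{d/3}\le(H\eta)^{d/3}$.

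Take a maximal family of disjoint close pairs, and call their vertices matched. Consider the edges of class 3 with no matched end. Each has $m_a\le Rd$. Each also has $m_b>R^2d$, since otherwise its ends would be close by Lemma 18.

Suppose two of these edges have the same end $b$ but different ends $a,a'$. Then $z_a$ and $z_{a'}$ agree within $2\eta$ in at least $d/3$ coordinates. Also $I_a\ne I_{a'}$, because the edge joining $a$ to $b$ is not in $I_{a'}$. So $a,a'$ are close, contrary to maximality. Each $b$ therefore meets at most $Rd$ of these edges, and their total number is at most $Rd\cdot2m/(R^2d)=2m/R$.

Thus at least $m/24-2m/R\ge m/30$ edges have a matched end, and the family has at least $m/(60R^2d)$ pairs. Each edge meets at most two pairs. With the family as witness, Theorem 5 gives the bound

$$(H\eta)^{m/(360R^2)}.$$

*Class 4.* Each edge has $|z_{ah}-z_{bh}|>\eta$ for more than $d/3$ coordinates. Select a coordinate $h$ and at least $m/72$ edges for which this inequality holds at $h$. Condition on the other coordinates, and apply Lemma 19 with $M=R$ to the ends of these edges. Some tuple in the list satisfies, on every selected edge,

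$$|\tilde z_{ah}-\tilde z_{bh}|\ge\eta/2,\qquad|\ell(\tilde\theta_a,\mathbf x_i)-\ell(\tilde\theta_b,\mathbf x_i)|\le H\tau/\eta.$$

For a fixed tuple, the second inequality involves only the variable $x_{ih}$. Independence, Eq. (A.1) and Corollary 4 give the bound

$$(2/\tau)^{4m/R}\big(H\sqrt\tau/\eta\big)^{m/72}.$$

*Class 5.* Here $m_a\le R$. Select at least $m/(24R)$ edges with distinct ends $a$. Condition on all coordinates except the first, and apply Lemma 19 with $M=R^2$ to the ends $b$. For some tuple in the list, every selected edge satisfies

$$|\ell(\hat\theta_a,\mathbf x_i)-\ell(\tilde\theta_b,\mathbf x_i)|\le H\tau/\eta.\tag{A.5}$$

Fix the tuple. Then this event depends only on the first coordinates of $I_a$. Change variables to $x_{i1}$ and the differences $x_{p1}-x_{i1}$ for $p\in I_a\setminus\{i\}$; the Jacobian is $1$. The first term in Eq. (A.5) is unchanged when all points of $I_a$ are translated together, so it depends only on the differences. The second term is a quadratic in $x_{i1}$ with leading coefficient at least $(\kappa/2)^\alpha$.

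The joint density is at most $\phi^R$, so Corollary 4 bounds the probability of Eq. (A.5) by $H\sqrt{\tau/\eta}$. Theorem 5 now gives the bound

$$(2/\tau)^{4m/R^2}\big(H\sqrt{\tau/\eta}\big)^{m/(48R)}.$$

*Class 6.* Both ends have degree at most $R^2$. Greedily select at least $m/(48R^2)$ edges with pairwise disjoint ends. Lemma 20 and Theorem 5 give the bound

$$(H\eta^{1/4})^{m/(96R^2)}.$$

For $R=1000$ we have $1/48>1/144>4/R$ and $1/(96R)>4/R^2$. Hence each of the six bounds is at most $(H\eta^c)^m$ or $(H\tau^c/\eta^{c'})^m$, with absolute constants $c,c'>0$. Summing over graphs, tight edges and witnesses changes only $H$. By Eq. (4), the total is at most $N^{-3m}$. Finally, $\sum_{m\ge s}n^mN^{-3m}\le N^{-s}$. $\square$

### A.6. Proof of Proposition 14

Let $X$ be a $4s$-closed set with $|X|\le4s^2$. Call cluster $j$ *large* if $C_j^t$ or $C_j^{t+1}$ is big. In either case $\theta_j^t$ is tame by Proposition 8(a). By (R), a cluster that is not large exchanges only points of $X$ in step $t$.

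Consider a point $i\notin X$ that moves from $a$ to $b$ in step $t$. Both clusters are large. Call $i$ tight if $\ell(\theta_a^t,\mathbf x_i)$ and $\ell(\theta_b^t,\mathbf x_i)$ are both at least $\eta$. These values differ by at most $\delta$. If $i$ is not tight, it therefore lies within $H\sqrt\eta\le\gamma/2$ of both centers. Since $X$ is $4s$-closed, each cluster exchanges at most one non-tight point outside $X$.

Let $v$ be the number of tight points, and suppose $v\ge4s^2$. Mark the clusters that exchange a tight point, and let $I$ consist of all points exchanged by marked clusters. Then $v\le|I|\le v+2v+4s^2\le4v$. We show that the graph of these moves, with the parameters $\theta_j^t$, makes $I$ critical.

For marked $j$, the parameter $\theta_j^t$ is $0$-stationary for $C_j^t$ and $H\sqrt\delta$-stationary for $C_j^{t+1}$. Subtraction gives (P1).

For (P2), it remains to separate the parameters at the ends $a,b$ of a tight edge. By Proposition 6, they are distinct at each time. If $|C_a^{t+1}\cup C_b^{t+1}|>2s$, Proposition 11 gives $\|\theta_a^t-\theta_b^t\|\ge2\eta$. Otherwise both $C_a^t$ and $C_b^t$ are big. Since step $t-1$ is slow, $\theta_a^{t-1}$ and $\theta_b^{t-1}$ are then tame and within $H\sqrt\delta$ of $\theta_a^t$ and $\theta_b^t$. Proposition 11, applied to step $t-1$, gives $\|\theta_a^t-\theta_b^t\|\ge2\eta-H\sqrt\delta\ge\eta$.

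So $I$ is a critical set with at least $s$ points, which is impossible on $\mathcal G$. Hence $v\le4s^2-1$, and each cluster exchanges at most $v+1+|X|\le8s^2$ points. $\square$
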